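\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\dto}{\stackrel{\mathcal D}{\to}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Dependent Drift and Heteroscedastic Noise in Drift Models\\ on Complex Projective Space: Limit Theorems and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
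\maketitle

\begin{abstract}
In ENDOR spectroscopy a signal, modelled as a point of $\CC P^{N-1}$, is recorded in many batches whose amplitude and phase drift. The available central limit theorems assume i.i.d.\ drift with four moments and a constant noise covariance. We construct estimators that are strongly consistent and, after studentization, asymptotically normal for arbitrary drift sequences subject to moment conditions. The noise covariance may be known, unknown, or unknown and different in every batch. For stationary ergodic drift we identify the limiting covariance and prove a convolution theorem, without any mixing condition. If the noise covariance is constant, two moments suffice, and one estimator is efficient for all ergodic drift laws simultaneously. It strictly improves on the earlier estimators unless the drift is i.i.d.\ Gaussian, by a factor that can be arbitrarily large. With batch-dependent covariances, efficiency holds in $2N-4$ of the $2N-2$ real directions.
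\end{abstract}

\section{Introduction}

Electron-nuclear double resonance (ENDOR) spectroscopy probes the magnetic nuclei near an unpaired electron and thereby yields distances inside a biomolecule. The signal is weak, so the experiment is repeated for hours and stored in $B$ batches. Meanwhile the temperature of the spectrometer changes, and with it the amplitude and phase of the signal. Plain averaging then cancels part of the signal. The \emph{drift model} of Pokern et al.\ \cite{P21} avoids this by giving each batch its own complex factor $\phi_b$, which multiplies a common unit vector $\kappa\in\CC^N$. Only the class $[\kappa]\in\CC P^{N-1}$ is identifiable, and the spectrum is a function of this class.

Wiechers et al.\ \cite{W23} treated the profile likelihood estimator of $[\kappa]$ as a generalized Fr\'echet mean. They proved strong consistency for i.i.d.\ $\phi_b$ and a known, constant noise covariance $\Sigma$, and a central limit theorem (CLT) if in addition $\E|\phi_b|^4<\infty$. They also showed that joint maximization over $([\kappa],\Sigma)$ is inconsistent, and that data recorded at 94\,GHz call for batch-dependent covariances. Unknown $\Sigma$, dependent drift and heteroscedastic noise were left open. Park, Jung, Pokern and Huckemann \cite{PJPH} recently settled the first of these problems. They proved strong consistency and CLTs for an eigenvector estimator and for iterated plug-in estimators. Their CLTs again concern i.i.d.\ drift with four moments and constant $\Sigma$.

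We extend this theory in two ways.

Firstly, we remove all assumptions on the dependence of the drift and allow an arbitrary unknown covariance in each batch. Theorem \ref{thm:main} gives strong consistency and a studentized CLT for deterministic drift, and hence for random drift by conditioning. It covers the heteroscedastic drift model of \cite{W23}.

Secondly, we determine how much precision the structure of the drift can supply. For every stationary ergodic drift law $Q$ with the required moments, our estimator satisfies
$$\sqrt B\,(\hat\theta-\theta)\dto\Nn(0,J_Q^{-1})$$
without knowledge of $Q$ (Theorem \ref{thm:erg}). For constant $\Sigma$, known or not, $J_Q$ is an explicit function of the second moments of $\phi_0$ and of the least error with which $\phi_0$ can be reconstructed from all batches. No regular estimator does better (Theorem \ref{thm:conv}), and the estimators of \cite{W23,PJPH} do strictly worse unless the drift is i.i.d.\ Gaussian (Theorem \ref{thm:comp}). For batch-dependent covariances we prove optimality in all but two real directions. Optimality in those two directions remains open.

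For i.i.d.\ latent variables, efficient scores of the kind used here are classical \cite{Lin,BR87,vdV96}; see \cite{Str} for non-random nuisance parameters. Using neighbouring observations as instruments goes back to Reiers\o l \cite{Rei}. Our estimator is a one-step generalized method of moments estimator \cite{Han}, with a growing number of moments \cite{Cha,New} and a ridge term \cite{CF}. Information bounds for hidden processes usually rest on Markov structure and fast mixing, as in \cite{BR96}. We replace these by a reflection symmetry of the noise (Section \ref{sec:model}) and by a decorrelation property that holds for every identifiably observed stationary process (Section \ref{sec:dec}).

\subsection{Real Notation and Complex Projective Space}\label{sec:not}

We identify $\CC$ with $\RR^2$ and $\CC^N$ with $\RR^{2N}$. A prime denotes transposition in real coordinates, while $^T$ and $^*$ denote complex transposition without and with conjugation. We write $J[h]=h'Jh$ for a symmetric matrix, $s[h]=h's$ for a vector, and $\av x_b=B^{-1}\sum_{b=1}^Bx_b$. Symmetric matrices are ordered as quadratic forms, and $c$ denotes varying positive constants.

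For a unit vector $\kappa\in\CC^N$ let $K\in\RR^{2N\times2}$ be the matrix of $z\mapsto z\kappa$. For $\Sigma$ in the set $\mathrm{SPD}(2)$ of positive definite $2\times 2$ matrices put
$$\Omega=\Id_N\otimes\Sigma,\qquad C=(K'\Omega^{-1}K)^{-1},\qquad L=CK'\Omega^{-1},\qquad \Pi=\Omega^{-1}(\Id-KL).$$
Then $LK=\Id$, $L\Omega L'=C$, $L\Omega\Pi=0$ and $\Pi\Omega\Pi=\Pi$. The matrix $\Pi$ is positive semidefinite, with kernel $\CC\kappa$ and range $\kappa^\perp=\{x:\kappa^*x=0\}$. Thus for $\epsilon\sim\Nn(0,\Omega)$,
\begin{equation}\label{eq:split}
\xi=L\epsilon\sim\Nn(0,C)\ \text{ and }\ R=\Pi\epsilon\sim\Nn(0,\Pi)\ \text{ are independent},\qquad \Omega^{-1}\epsilon=R+\Omega^{-1}K\xi .
\end{equation}

Near $[\kappa]$ we use the chart $\beta$ of \cite{W23}, in which $x\in\kappa^\perp$ corresponds to the representative $(\kappa+x)/|\kappa+x|$. Let $P_\kappa$ be the orthogonal projector onto $\mathcal P_\kappa=\mathrm{span}_\CC\{\kappa,\bar\kappa\}$. It is a real $N\times N$ matrix, so it commutes with every $\Id_N\otimes\Sigma$. The tangent space splits as
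$$\kappa^\perp=T_\parallel\oplus T_\perp,\qquad T_\parallel=\mathcal P_\kappa\cap\kappa^\perp,\qquad T_\perp=\mathcal P_\kappa^\perp,\qquad \dim_\RR T_\parallel\le2 .$$

\section{Drift Models and Their Estimation}\label{sec:model}

\begin{definition}[Centered Drift Models]
We observe
$$Y_b=\phi_b\kappa+\epsilon_b\in\CC^N,\qquad b=1,\dots,B,\qquad |\kappa|=1 .$$
Given the \emph{drift} $\eta_b=(\phi_b,\Sigma_b)\in\CC\times\mathrm{SPD}(2)$, the entries $\epsilon_{b,\nu}\sim\Nn(0,\Sigma_b)$ are independent. We consider three models with parameter $\theta\in\Theta$.
\begin{itemize}
\item[(K)] $N\ge2$, $\Sigma_b=\Sigma$ is known, and $\theta=[\kappa]$.
\item[(U)] $N\ge3$, $\Sigma_b=\Sigma$ is unknown, and $\theta=([\kappa],\Sigma)$.
\item[(H)] $N\ge4$, the $\Sigma_b$ are unknown and unrelated, and $\theta=[\kappa]$ with $\kappa,\bar\kappa$ linearly independent.
\end{itemize}
\end{definition}

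Raw batches have $N+1$ entries and contain an offset $\psi_b$. Multiplication by the Helmert matrix removes everything that is constant in $\nu$ and preserves the law of the noise \cite[Section 2.1]{W23}. After this step the heteroscedastic model of \cite{W23} is the special case $\Sigma_b=\Sigma_{\rm hom}+\tilde\sigma^2(i\psi_b)(i\psi_b)'$ of (H), with $\Sigma_{\rm hom}\in\mathrm{SPD}(2)$. The linear independence in (H) says that $\kappa$ is not real up to a phase. It is also assumed in \cite{PJPH}.

Put $\tau_b=\tr\Sigma_b$ and $w_b=\tau_b(|\phi_b|^2+\tau_b)$. To obtain locally uniform results, we let both drift and parameter depend on $B$.

\begin{assumption}\label{ass}
The drift $\eta_b=\eta_{B,b}$ is deterministic, $\liminf_B\av|\phi_b|^2>0$, and the true parameter $\theta_B$ converges to some $\theta\in\Theta$. In (K) and (U),
$$\lim_{M\to\infty}\limsup_{B\to\infty}\ \av|\phi_b|^21_{\{|\phi_b|>M\}}=0 .$$
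In (H), $\sup_B\av w_b^2<\infty$ and $\Sigma_b\ge c\,\Id$ for all $B$ and $b$.
\end{assumption}

Differences of parameters are taken in the chart around $\theta$ given by $\beta$ and the entries of $\Sigma$.

A stationary law $Q$ of $\eta=(\eta_b)_{b\in\ZZ}$ is \emph{admissible} if $0<c_\phi:=\E|\phi_0|^2<\infty$ and if, in (H), also $\E w_0^2<\infty$ and $\Sigma_0\ge c\,\Id$ a.s. We call $Q$ the \emph{limit law} of a deterministic drift if the empirical measures of the shifted sequences $(\eta_{b+i})_{i\in\ZZ}$, $1\le b\le B$, converge weakly to $Q$. Here indices are taken modulo $B$.

Under Assumption \ref{ass} these measures are shift invariant and tight, and $|\phi_0|^2$ and $w_0$ are uniformly integrable under them. So every subsequence has a further subsequence with an admissible limit law. Conversely, if $Q$ is admissible and ergodic, then by the ergodic theorem almost every realization satisfies Assumption \ref{ass} and has limit law $Q$.

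\subsection{Reflections and Moment Functions}

Define linear involutions of $\RR^{2N}$, depending smoothly on $\theta$, by
$$\sigma_\theta=2KL-\Id\quad\text{in (K) and (U)},\qquad\qquad \sigma_\theta=2P_\kappa-\Id\quad\text{in (H)}.$$
The \emph{flip at $b$} replaces $Y_b$ by $\sigma_\theta Y_b$ and leaves the other batches unchanged.

\begin{lemma}\label{lem:flip}
If $\theta$ is the true parameter, every flip preserves the law of the observations given the drift.
\end{lemma}
\begin{proof}
We have $\sigma_\theta(\phi\kappa)=\phi\kappa$. In (K) and (U), $\sigma_\theta$ maps $\epsilon=K\xi+\Omega R$ to $K\xi-\Omega R$, which has the same law by \eqref{eq:split}. In (H), $\sigma_\theta$ is orthogonal and commutes with $\Id_N\otimes\Sigma_b$.
\end{proof}

Let $f_1,f_2,\dots$ enumerate the functions
$$x=(y_{-k},\dots,y_k)\in(\RR^{2N})^{2k+1}\ \mapsto\ (\text{monomial in }x)\,e^{-|x|^2},\qquad k\ge0,$$
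in such a way that $f_j$ has $k\le j$. Rescale each by a positive constant so that $(1+|x|)^l|\nabla^lf_j(x)|\le1$ for $l=0,1,2$. The \emph{odd moment functions} are
\begin{equation}\label{eq:odd}
g^-_{b,j}(\theta)=2^{-(2k+1)}\sum_{\delta\in\{0,1\}^{2k+1}}(-1)^{\delta_0}f_j\big(\sigma_\theta^{\delta_{-k}}Y_{b-k},\dots,\sigma_\theta^{\delta_k}Y_{b+k}\big),
\end{equation}
with indices modulo $B$. They change sign under the flip at $b$ and are invariant under all other flips.

The \emph{even moment functions} $g_b^+(\theta)$ are absent in (K). In (U) they are the three numbers
$$Y_b'\Pi E_l\Pi Y_b-\tr(\Pi E_l),$$
where $E_l=\Id_N\otimes e_l$ for a basis $e_1,e_2,e_3$ of the symmetric $2\times2$ matrices. In (H) they are the real coordinates of the matrix
$$(P_\kappa-\kappa\kappa^*)Y_bY_b^*\kappa\kappa^* .$$
They are invariant under all flips. They have mean zero at the true parameter, by \eqref{eq:split} and because $\E Y_bY_b^*=|\phi_b|^2\kappa\kappa^*+\tau_b\Id$.

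\subsection{The Estimator}

We start from a version of the eigenvector estimator of \cite[Section 3.1]{PJPH}. Let $\tilde\kappa$ be a leading unit eigenvector of $\av Y_bY_b^*$. In (U) put $\tilde M=\Id-\tilde\kappa\tilde\kappa^*$ and
$$\tilde\tau=\frac{\tr(\tilde M\av Y_bY_b^*)}{N-1},\qquad \tilde\gamma=\frac{\tr(\tilde M(\av Y_bY_b^T)\tilde M^T)}{N-2+|\tilde\kappa^T\tilde\kappa|^2},\qquad
\tilde\Sigma=\frac12\begin{pmatrix}\tilde\tau+\Re\tilde\gamma&\Im\tilde\gamma\\ \Im\tilde\gamma&\tilde\tau-\Re\tilde\gamma\end{pmatrix}.$$
This defines $\tilde\theta$, which is replaced by a fixed point of $\Theta$ if it falls outside $\Theta$.

\begin{definition}\label{def:est}
Let $p=\lceil\log B\rceil$ and $\lambda=1/p$, and let $g_b$ be the column vector $(g_b^+,g^-_{b,1},\dots,g^-_{b,p})$. With all functions evaluated at $\tilde\theta$, put
$$\hat G=\av g_bg_b',\qquad \hat\Gamma=-\av\partial_\theta g_b,\qquad \hat A=\hat\Gamma'(\hat G+\lambda\Id)^{-1},\qquad \hat J=\hat A\hat\Gamma,$$
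$$v=\hat J^{-1}\hat A\av g_b,\qquad \hat\theta=\mathrm{Exp}_{\tilde\theta}(v),\qquad \hat V=\hat J^{-1}\hat A\hat G\hat A'\hat J^{-1}.$$
The exponential map refers to the Fubini--Study metric for $[\kappa]$ and the Euclidean metric for $\Sigma$. If $\hat J$ is singular, $|v|>B^{-1/4}$ or $\mathrm{Exp}_{\tilde\theta}(v)\notin\Theta$, put $\hat\theta=\tilde\theta$ and $\hat V=\Id$.
\end{definition}

Since $v$ and $\hat V$ transform as tensors at $\tilde\theta$, they can be computed in any chart.

\section{Decorrelation for Hidden Stationary Processes}\label{sec:dec}

In this section $(\eta_b)_{b\in\ZZ}$ is any stationary process in a Polish space. Given $\eta$, the observations $Y=(Y_b)_{b\in\ZZ}$ are independent, with a jointly measurable Lebesgue density $\pi(y\mid\eta_b)$.

\begin{assumption}\label{ass:id}
If $\gamma$ is bounded and $\E[\gamma(\eta_0)\pi(y\mid\eta_0)]=0$ for almost all $y$, then $\gamma(\eta_0)=0$ a.s.
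\end{assumption}

We show that distant hidden variables are nearly uncorrelated given $Y$. The passage from observed to hidden variables by a density argument is modelled on the use of observability in filter stability \cite{vH}.

\begin{theorem}\label{thm:dec}
Under Assumption \ref{ass:id}, let $a_b=a(\eta_b,Y_b)$ be real and square integrable. Then the conditional covariance matrix $M_B$ of $(a_1,\dots,a_B)$ given $Y$ satisfies $\E\|M_B\|_{\rm op}=o(B)$.
\end{theorem}

\begin{proof}
First let $|a|\le1$. For $n\ge1$ put $\mathcal F_n=\sigma(Y_b:b\ne n)$,
$$d=a_0-\E[a_0\mid Y],\qquad d^{(n)}=a_0-\E[a_0\mid\mathcal F_n].$$
As $\sigma(Y_b:|b|<n)\subset\mathcal F_n\subset\sigma(Y)$, martingale convergence gives $d^{(n)}\to d$ in $L^2$. On $L^1$ of the law of $\eta_0$ define the seminorms
$$\|\gamma\|_{(n)}=\E\big|\E[d^{(n)}\gamma(\eta_n)\mid\mathcal F_n]\big|\le2\,\E|\gamma(\eta_0)|.$$
Suppose that $\gamma=\int f(y)\pi(y\mid\cdot)\,dy$ with $f$ bounded. Conditional independence and $\E[d\mid Y]=0$ give
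$$\E[d^{(n)}\gamma(\eta_n)\mid\mathcal F_n]=\E[d^{(n)}f(Y_n)\mid\mathcal F_n]=\E[(d^{(n)}-d)f(Y_n)\mid\mathcal F_n],$$
so $\|\gamma\|_{(n)}\to0$. By Assumption \ref{ass:id} and the Hahn--Banach theorem, such functions are dense in $L^1$. Hence $\|\gamma\|_{(n)}\to0$ for all $\gamma\in L^1$.

For any function $H(Y)$ with $|H|\le1$, integrating over the value $y$ of $Y_n$ yields
$$\big|\E[d^{(n)}a_nH(Y)]\big|\le\int\big\|a(\cdot,y)\pi(y\mid\cdot)\big\|_{(n)}\,dy .$$
The integrand is at most $2\E\pi(y\mid\eta_0)$, so the integral tends to zero by dominated convergence. Taking the supremum over $H$ and replacing $d^{(n)}$ by $d$, we obtain $\E|\Cov(a_0,a_n\mid Y)|\to0$. The entries of $M_B$ are bounded by one, so stationarity gives
$$\E\|M_B\|_{\rm op}^2\le\sum_{b,n=1}^B\E|\Cov(a_b,a_n\mid Y)|=o(B^2).$$

In general write $a=a^{(1)}+a^{(2)}$ with $a^{(1)}$ bounded and $\E(a_0^{(2)})^2\le\varepsilon$. Then $M_B\le2M_B^{(1)}+2M_B^{(2)}$ and $\E\tr M_B^{(2)}\le\varepsilon B$. As $\varepsilon$ is arbitrary, the assertion follows.
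\end{proof}

\begin{lemma}\label{lem:id}
Assumption \ref{ass:id} holds in (K), (U) and (H).
\end{lemma}
\begin{proof}
Let $\Omega_0=\Id_N\otimes\Sigma_0$. The Fourier transform in $y$ at $z\kappa+x$, with $z\in\CC$ and $x\in T_\perp$, gives
$$\E\Big[\gamma(\eta_0)\exp\big(iz'\phi_0-\tfrac12(z\kappa)'\Omega_0(z\kappa)-\tfrac12x'\Omega_0x\big)\Big]=0 .$$
In (K) and (U) take $x=0$ and use uniqueness of Fourier transforms.

In (H), as $N\ge4$, the space $T_\perp$ contains real orthonormal vectors $n_1,n_2$. For $x=z_1n_1+z_2n_2$ we have $x'\Omega_0x=\tr(\Sigma_0(z_1z_1'+z_2z_2'))$, and $z_1z_1'+z_2z_2'$ ranges over all positive semidefinite matrices. Uniqueness of Laplace transforms gives $\E[\gamma(\eta_0)e^{iz'\phi_0}\mid\Sigma_0]=0$ a.s.\ for each $z$. Uniqueness of Fourier transforms in $(\phi_0,\Sigma_0)$ then gives $\gamma(\eta_0)=0$ a.s.
\end{proof}

\section{Strong Consistency and CLTs for the Drift Models}

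\subsection{Scores and Information}

Let $s_b$ be the score of $Y_b$ with respect to $\theta$, with $\phi_b$ (and in (H) also $\Sigma_b$) held fixed. Let $h=(\dot\kappa,\dot\Sigma)$ be a tangent vector, where $\dot\Sigma=0$ in (K) and (H). Form $\dot K$ and $\dot\Omega$ from it as in Section \ref{sec:not}, and put $\Omega_b=\Id_N\otimes\Sigma_b$. Then
$$s_b[h]=(\dot K\phi_b)'\Omega_b^{-1}\epsilon_b+\tfrac12\big(\epsilon_b'\Omega_b^{-1}\dot\Omega\Omega_b^{-1}\epsilon_b-\tr(\Omega_b^{-1}\dot\Omega)\big).$$
By \eqref{eq:split}, the part of $s_b$ that is odd under the flip at $b$ is
\begin{equation}\label{eq:score}
s_b^-[h]=\begin{cases}R_b'(\dot K\phi_b+F\xi_b),\quad F=\dot\Omega\Omega^{-1}K,&\text{in (K) and (U)},\\[2pt]
\big(\phi_b(\Id-P_\kappa)\dot\kappa\big)'\Omega_b^{-1}\epsilon_b&\text{in (H)}.\end{cases}
\end{equation}
In (U) the even part is $q_b[h]=\frac12(R_b'\dot\Omega R_b-\tr(\Pi\dot\Omega))$ plus a function of $(\phi_b,\xi_b)$. In (K) and (H) we put $q_b=0$.

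\begin{definition}[Information]
Let the drift have an admissible stationary law $Q$, let $Y=(Y_b)_{b\in\ZZ}$ be generated at $\theta$, and put $\ell_b=\E[s_b^-\mid Y]$. Define $J_Q=J_Q^-+J_Q^+$, where $J_Q^-=\E\ell_0\ell_0'$ and $J_Q^+[h]$ is the squared $L^2$-norm of the projection of $s_0[h]$ onto the span of the components of $g_0^+$.
\end{definition}

Lemma \ref{lem:pos} in the Supplementary Information (SI) computes $J_Q^+$ and shows that $J_Q$ is positive definite. In (H), $J_Q^-[h]$ depends only on the $T_\perp$-component of $h$ and $J^+_Q[h]$ only on the $T_\parallel$-component. By Lemma \ref{lem:flip}, $\ell_b$ almost surely changes sign under the flip at $b$ and is invariant under the other flips.

In (K) and (U) the information is explicit. Put $Z_b=LY_b=\phi_b+\xi_b$ and
$$\Phi=\E\phi_0\phi_0',\qquad D_Q=\E\Cov\big(\phi_0\mid(Z_b)_{b\in\ZZ}\big).$$
The sequence $Y$ is equivalent to $(Z,R)$, and $R$ is independent of $(\phi,Z)$. Hence $(s_0^--\ell_0)[h]=R_0'(\dot K-F)(\phi_0-\E[\phi_0\mid Z])$, and Pythagoras' theorem gives
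\begin{equation}\label{eq:J}
J_Q[h]=\tr(\dot K'\Pi\dot K\Phi)+\tr(F'\Pi FC)-\tr\big((\dot K-F)'\Pi(\dot K-F)D_Q\big)+\tfrac12\tr\big((\Pi\dot\Omega)^2\big).
\end{equation}
For known $\Sigma$ this reduces to $J_Q[h]=\tr(\dot K'\Pi\dot K(\Phi-D_Q))$.

\subsection{Strong Consistency and the CLT for Arbitrary Drift}

In this subsection Assumption \ref{ass} holds, $B$ is large, and moment functions, flips and scores refer to $\theta_B$. Put
$$G=\av\E g_bg_b',\qquad \Gamma=-\av\E\partial_\theta g_b,$$
and form $A$, $J_B$ and $V_B$ from $G$ and $\Gamma$ as in Definition \ref{def:est}. Superscripts $+$ and $-$ refer to the even and odd moment functions.

\begin{lemma}\label{lem:orth}
The vectors $g_b$ are centered and uncorrelated, $G$ is block diagonal with blocks $G^+$ and $G^-$, and $\Gamma=\av\E g_bs_b'$. In particular $J_B=J_B^++J_B^-$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:flip}, $g^-_{b,j}$ is orthogonal to everything that is invariant under the flip at $b$. This includes constants, $g_b^+$, and $g_n$ and $s_n$ for $n\ne b$. The vector $g_b^+$ is centered and independent of $g_n^+$ and $s_n$ for $n\neq b$. Since $g_b$ is centered at every parameter value, differentiation under the Gaussian integral gives $-\E\partial_\theta g_b=\sum_n\E g_bs_n'=\E g_bs_b'$.
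\end{proof}

\begin{lemma}\label{lem:info}
Along a subsequence with limit law $Q$ we have $J_B\ge J_Q-o(1)\Id$. For all large $B$,
$$c^{-1}\Id\le V_B\le J_B^{-1}\le c\,\Id .$$
\end{lemma}
\begin{proof}
By Lemma \ref{lem:pos}, $J_B^+\to J_Q^+$. For the odd block we first approximate $\ell_0$.

Polynomials times $e^{-|x|^2}$ are dense in $L^2(\mu)$ for every probability measure $\mu$ on a Euclidean space. Indeed, if $f$ is orthogonal to them, the Fourier transform of $fe^{-|x|^2}\mu$ is entire and all its derivatives vanish at zero. Together with martingale convergence, this shows that each coordinate of $\ell_0$ is close in $L^2$ to a linear combination of $f_j$'s with a common large $k$. The signed average in \eqref{eq:odd} is a contraction of $L^2$ that fixes $\ell_0$. So for each $\varepsilon>0$ there is a vector $u_0$ of finite linear combinations of the $g^-_{0,j}$ with $\E_Q|u_0-\ell_0|^2\le\varepsilon$.

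Let $u_b$ be the same combinations of the $g^-_{b,j}$. Inserting their coefficients into
\begin{equation}\label{eq:var}
J_B^-[h]=\max_a\big\{2a'\Gamma^-h-a'(G^-+\lambda\Id)a\big\}
\end{equation}
gives, uniformly in $|h|\le1$,
$$J_B^-[h]\ge\av\E\big(2u_b[h]s_b[h]-u_b[h]^2\big)-O(\lambda).$$
Each expectation is a continuous function of $\theta_B$ and finitely many $\eta_{b+i}$, and it is bounded by $c(1+|\phi_b|)$. The right side therefore converges to
$$\E_Q\big(2u_0[h]\ell_0[h]-u_0[h]^2\big)\ge J_Q^-[h]-\varepsilon .$$
This proves the first assertion.

Every subsequence has a further subsequence with an admissible limit law $Q$, and $J_Q>0$. Hence $J_B^{-1}\le c\,\Id$ eventually. Since $AGA'=J_B-\lambda AA'$,
\begin{equation}\label{eq:V}
V_B=J_B^{-1}(J_B-\lambda AA')J_B^{-1}\le J_B^{-1}.
\end{equation}
Finally, $m_b=J_B^{-1}Ag_b$ satisfies $\av\E m_bm_b'=V_B$ and $\av\E m_bs_b'=\Id$. The Cauchy--Schwarz inequality and Lemma \ref{lem:bounds} give $|h|^4\le V_B[h]\av\E s_b[h]^2\le c|h|^2V_B[h]$.
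\end{proof}

\begin{theorem}[Arbitrary Drift]\label{thm:main}
In each of (K), (U) and (H), the following hold under Assumption \ref{ass}.
\begin{itemize}
\item[(i)] If the observations form a single sequence, with drift and parameter independent of $B$, then $\hat\theta\to\theta$ a.s.
\item[(ii)] With probability tending to one $c^{-1}\Id\le\hat V\le c\,\Id$, and
$$\sqrt B\,\hat V^{-1/2}(\hat\theta-\theta_B)\dto\Nn(0,\Id).$$
\item[(iii)] If the drift has limit law $Q$, then $\hat V\le J_Q^{-1}+o_P(1)\Id$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) follows from Lemma \ref{lem:init}, because $\hat\theta$ is within distance $B^{-1/4}$ of $\tilde\theta$.

Write $\Ot(r_B)$ for $O_P(r_Bp^c)$. By Lemma \ref{lem:bounds} we have $\|G\|+\|\Gamma\|\le cp$, and $\hat G-G$, $\hat\Gamma-\Gamma$ and $\av g_b$ are $\Ot(B^{-1/2})$. The inverses of $G+\lambda\Id$ and $\hat G+\lambda\Id$ have norm at most $p$, and $J_B^{-1}$ is bounded. Consequently
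\begin{equation}\label{eq:hat}
\hat A-A,\quad \hat J^{-1}-J_B^{-1}\quad\text{and}\quad \hat V-V_B\quad\text{are}\quad\Ot(B^{-1/2}).
\end{equation}
With Lemma \ref{lem:info} this proves (iii) and the bounds in (ii).

Inserting the expansion \eqref{eq:taylor} of Lemma \ref{lem:bounds} into the definition of $v$, and using $J_B^{-1}A\Gamma=\Id$, we get
$$v=\av m_b-(\tilde\theta-\theta_B)+\Ot(B^{-1}).$$
In particular $v=\Ot(B^{-1/2})$. So the exceptional cases of Definition \ref{def:est} have vanishing probability, and
$$\hat\theta-\theta_B=\tilde\theta-\theta_B+v+O_P(|v|^2)=\av m_b+\Ot(B^{-1}).$$

We use the normal approximation under local dependence from \cite[Section 3.2]{Ross}. It states that if the $X_b$ are centered, $\sum X_b$ has variance $B$, and each $X_b$ is independent of the variables outside a set of at most $r$ indices, then the Wasserstein distance between $B^{-1/2}\sum X_b$ and $\Nn(0,1)$ is at most
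$$cB^{-1/2}\big(r^2\av\E|X_b|^3+r^{3/2}(\av\E X_b^4)^{1/2}\big).$$
For a unit vector $h$ take $X_b=h'V_B^{-1/2}m_b$. The variance condition holds by Lemma \ref{lem:orth}. We may take $r=4p+1$, and $\av\E X_b^4\le cp^c$ by Lemmas \ref{lem:info} and \ref{lem:bounds}. So the distance tends to zero. The Cram\'er--Wold device and \eqref{eq:hat} give (ii).
\end{proof}

\begin{rem}
By conditioning, (i) and the convergence in (ii) hold for any random drift whose realizations almost surely satisfy Assumption \ref{ass}, stationary or not. The theorem also covers slow drift $\eta_{B,b}=\eta(b/B)$, with $\eta$ continuous on $[0,1]$ and $\phi\not\equiv0$. Its limit law lives on constant sequences, which can be recovered from $Y$. Then $\ell_0=s_0^-$, and in \eqref{eq:J} we have $D_Q=0$.
\end{rem}

\subsection{The CLT for Ergodic Drift}

\begin{theorem}[Ergodic Drift]\label{thm:erg}
In each of (K), (U) and (H), let the drift be stationary and ergodic with admissible law $Q$. Then $\hat\theta\to\theta$ a.s., $\hat V\to J_Q^{-1}$ in probability, and
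$$\sqrt B\,(\hat\theta-\theta)\dto\Nn(0,J_Q^{-1}).$$
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} applies conditionally on almost every drift, with $A$, $J_B$ and $V_B$ now depending on the drift. By Lemma \ref{lem:info}, \eqref{eq:V} and \eqref{eq:hat}, it suffices to show that
\begin{equation}\label{eq:upper}
J_B[h]+\lambda|A'h|^2\le J_Q[h]+o_P(1)\qquad\text{for every }h .
\end{equation}
Lemma \ref{lem:pos} gives this for the even block.

For the odd block let $a=(A^-)'h$, which is the maximizer in \eqref{eq:var}, and put $\hat u_b=h'\hat A^-g_b^-(\theta)$. As in the proof of Lemma \ref{lem:bounds}, the averages of $g_b^-(g_b^-)'$ and $g_b^-(s_b^-)'$ differ from $G^-$ and $\Gamma^-$ by $\Ot(B^{-1/2})$. With \eqref{eq:hat} we obtain $\av\hat u_b^2=a'G^-a+o_P(1)$. This is $O_P(1)$, because $a'G^-a\le J_B[h]$ is bounded by Lemma \ref{lem:info}. In the same way,
\begin{align*}
J_B^-[h]+\lambda|a|^2=2a'\Gamma^-h-a'G^-a&=\av\big(2\hat u_bs_b^-[h]-\hat u_b^2\big)+o_P(1)\\
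&\le\av\ell_b[h]^2+2\av\hat u_b(s_b^--\ell_b)[h]+o_P(1).
\end{align*}
The process $(\eta,Y)$ is ergodic, being a function of $\eta$ and an independent i.i.d.\ sequence. So the first average in the last line tends to $J_Q^-[h]$.

The $\hat u_b$ are functions of $Y$. Given $Y$, the second average therefore has mean zero and variance at most $B^{-1}\|M_B\|_{\rm op}\av\hat u_b^2$, where $M_B$ is the conditional covariance matrix of the $s_b^-[h]$. By Theorem \ref{thm:dec} and Lemma \ref{lem:id} this tends to zero in probability, which proves \eqref{eq:upper}.
\end{proof}

\subsection{The CLT for the Spectrum}

The maximum method extracts the spectrum $I(\theta)=\pm\Re\big(e^{-i\,\mathrm{Arg}(\kappa^T\kappa)/2}\kappa\big)$, with the sign chosen so that $|\max_\nu I_\nu|>|\min_\nu I_\nu|$. This map is smooth wherever $\kappa^T\kappa\ne0$ and the two moduli differ \cite[Section 4.3]{W23}. Let $\dot I$ be its Jacobian.

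\begin{corollary}\label{cor:spec}
Let $\theta$ be such a point. In the setting of Theorem \ref{thm:erg},
$$\sqrt B\,\big(I(\hat\theta)-I(\theta)\big)\dto\Nn\big(0,\dot I(\theta)J_Q^{-1}\dot I(\theta)'\big).$$
Under Assumption \ref{ass} alone, if the $\nu$-th row of $\dot I(\theta)$ is non-zero, then
$$\sqrt B\,\big(I_\nu(\hat\theta)-I_\nu(\theta_B)\big)\Big/\big(\dot I(\tilde\theta)\hat V\dot I(\tilde\theta)'\big)_{\nu\nu}^{1/2}\dto\Nn(0,1).$$
\end{corollary}
\begin{proof}
Apply the delta method to Theorems \ref{thm:erg} and \ref{thm:main}(ii).
\end{proof}

\section{Efficiency}

Throughout this section $Q$ is admissible and ergodic.

\subsection{The Convolution Theorem}

Consider the cones of tangent vectors
$$\mathcal H=\kappa^\perp\ \text{ in (K)},\qquad \mathcal H=\kappa^\perp\times\{\dot\Sigma\le0\}\ \text{ in (U)},\qquad \mathcal H=T_\perp\ \text{ in (H)}.$$
For $h\in\mathcal H$ and $t=B^{-1/2}$, the \emph{alternative $h$} has parameter $\theta+th$, with associated matrices $K^t$ and $\Omega^t$. In (H) the drift keeps its law $Q$. In (K) and (U) it is replaced by
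\begin{equation}\label{eq:alt}
\phi_b^t=(LK^t)^{-1}\Big(\phi_b+\big(L(\Omega-\Omega^t)L'\big)^{1/2}\zeta_b\Big),
\end{equation}
where $\phi\sim Q$ and the $\zeta_b\sim\Nn(0,\Id_2)$ are independent of each other and of $\phi$. For small $t$ this drift is again admissible and ergodic. It is chosen so that the law of $(LY_b)_b$ does not depend on $t$.

\begin{definition}
Let $\Lambda$ be a linear map from the tangent space at $\theta$ to a Euclidean space, which in (H) vanishes on $T_\parallel$. Statistics $T_B(Y_1,\dots,Y_B)$ are \emph{regular for $\Lambda$ with limit $\mu$} if, for every $h\in\mathcal H$, $\sqrt B\,T_B-\Lambda h$ converges in law to $\mu$ under the alternative $h$.
\end{definition}

An estimator of a smooth function of $\theta$ with Jacobian $\Lambda$ that is regular in the usual sense has this property, after subtracting the value of the function at $\theta$.

\begin{theorem}[Efficiency]\label{thm:conv}
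If $T_B$ is regular for $\Lambda$ with limit $\mu$, then
$$\mu=\Nn(0,\Lambda J_Q^{-1}\Lambda')*\mu_0$$
for some probability measure $\mu_0$. The statistics $\Lambda(\hat\theta-\theta)$ are regular for $\Lambda$ with limit $\Nn(0,\Lambda J_Q^{-1}\Lambda')$.
\end{theorem}

Thus $\hat\theta$ and $I(\hat\theta)$ are efficient in (K) and (U). In (H), the $T_\perp$-component of $\hat\theta$ is efficient even among estimators that know $Q$. The proof splits the score into an observed and a missing part, in the spirit of \cite{LY}. The missing part is handled by two conditionally independent copies of the drift, as in the study of overlaps in Bayesian inference \cite{Bar}.

\begin{proof}
All vectors and quadratic forms in Steps 1 and 2 are restricted to the span of $\mathcal H$.

\emph{Step 1: the likelihood ratio.} We realize the alternative $h$ on the space of $(\eta,Y)$ by keeping $\eta\sim Q$ and changing only the conditional laws of $Y_1,\dots,Y_B$. In (H), their score at $t=0$ is $s_b^-[h]$. In (K) and (U), integrating out $\zeta_b$ in \eqref{eq:alt} gives the conditional law
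$$\Nn\big(\tilde K\phi_b,\ \Omega^t+\tilde KL(\Omega-\Omega^t)L'\tilde K'\big),\qquad\tilde K=K^t(LK^t)^{-1}.$$
At $t=0$ the mean has derivative $\Omega\Pi\dot K\phi_b$ and the covariance has derivative $\dot\Omega-KL\dot\Omega L'K'$. We have $L'K'\Omega^{-1}\epsilon_b=\Omega^{-1}K\xi_b$. By \eqref{eq:split}, the score is therefore the centered version of
$$R_b'\dot K\phi_b+R_b'F\xi_b+\tfrac12R_b'\dot\Omega R_b .$$
So in all three models the score is $(s_b^-+q_b)[h]$.

Put $d_b=s_b^--\ell_b$, $W=\E d_0d_0'$ and
$$\Delta_B=\sqrt B\av(\ell_b+q_b),\qquad \Xi_B=\sqrt B\av d_b .$$
The variables $\ell_0$, $d_0$ and $q_0$ are mutually orthogonal, and $\E q_0[h]^2=J_Q^+[h]$ on the span of $\mathcal H$. Hence the Fisher information is $J_Q+W$. The log likelihood ratio of one batch is a finite sum of smooth functions of $t$ times integrable functions of $(\eta_b,Y_b)$. By Taylor's formula and the ergodic theorem, the log likelihood ratio of the alternative is
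\begin{equation}\label{eq:lan}
h'(\Delta_B+\Xi_B)-\tfrac12(J_Q+W)[h]+o_P(1).
\end{equation}

\emph{Step 2: $\Xi_B$ is asymptotically independent of $Y$.} Fix $h$ and abbreviate $x_b=d_b[h]$. Let $\check\eta$ be a conditionally independent copy of $\eta$ given $Y$, and define $\check x_b$ from $(\check\eta,Y)$ in the same way. Flips preserve the law of $(\eta,Y)$. Hence they leave the conditional law of $\eta$ given $Y$ unchanged, and they preserve the law of $(\eta,\check\eta,Y)$. The flip at $b$ changes the sign of $(x_b,\check x_b)$ and of no other pair. For $U_B=\E[e^{ih'\Xi_B}\mid Y]$, averaging over all flips gives
$$\E U_B=\E\prod_{b=1}^B\cos\frac{x_b}{\sqrt B},\qquad \E|U_B|^2=\E\prod_{b=1}^B\cos\frac{x_b-\check x_b}{\sqrt B}.$$
By stationarity and square integrability, $\max_{b\le B}(|x_b|+|\check x_b|)=o_P(\sqrt B)$. By ergodicity, $\av x_b^2$ and $\av\check x_b^2$ tend to $W[h]$. Given $(\eta,Y)$, the average $\av x_b\check x_b$ has mean zero and variance at most $B^{-1}\|M_B\|_{\rm op}\av x_b^2$, with $M_B$ as in the proof of Theorem \ref{thm:erg}. So it is $o_P(1)$ by Theorem \ref{thm:dec}.

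Expanding the cosines, we find $\E U_B\to e^{-W[h]/2}$ and $\E|U_B|^2\to e^{-W[h]}$. Therefore
\begin{equation}\label{eq:ind}
\E[e^{ih'\Xi_B}\mid Y]\to e^{-W[h]/2}\qquad\text{in }L^2 .
\end{equation}
The $q_b$ are i.i.d.\ and invariant under flips, so the same averaging gives
$$\E e^{ih'\Delta_B}=\E\Big[e^{i\sqrt B\av q_b[h]}\prod_{b=1}^B\cos\frac{\ell_b[h]}{\sqrt B}\Big]\to e^{-J_Q[h]/2}.$$
As $\Delta_B$ is a function of $Y$, it follows that $\Delta_B+\Xi_B\dto\Nn(0,J_Q+W)$. By \eqref{eq:lan}, the alternatives are contiguous to $h=0$.

\emph{Step 3: convolution.} We finish with the usual analytic continuation argument; see \cite{vdV89} for information bounds on cones. Under $h=0$, $(\sqrt B\,T_B,\Delta_B,\Xi_B)$ converges in law along a subsequence to some $(T,\Delta,\Xi)$. By \eqref{eq:ind}, $\Xi\sim\Nn(0,W)$ is independent of $(T,\Delta)$. Le Cam's third lemma \cite[Theorem 6.6]{vdV98}, \eqref{eq:lan} and regularity show that the characteristic function of $\mu$ satisfies
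$$\hat\mu(u)=\E\exp\big(iu'(T-\Lambda h)+h'\Delta-\tfrac12J_Q[h]\big)\qquad\text{for all }h\in\mathcal H .$$
The right side is entire in $h$, and $\mathcal H$ has interior points in its span. So the identity extends to $h=-iJ_Q^{-1}\Lambda'u$. This vector lies in the complexified span, also in (H), where $J_Q$ is block diagonal. We obtain
$$\hat\mu(u)=e^{-u'\Lambda J_Q^{-1}\Lambda'u/2}\ \E e^{iu'(T-\Lambda J_Q^{-1}\Delta)},$$
which is the first assertion.

\emph{Step 4: regularity of $\hat\theta$.} Under the alternative $h$, almost every realization of the drift array satisfies Assumption \ref{ass} with $\theta_B=\theta+h/\sqrt B$. So Theorem \ref{thm:main}(ii) applies. By Theorem \ref{thm:erg} and contiguity, $\hat V\to J_Q^{-1}$ in probability under the alternative too. Hence $\sqrt B(\hat\theta-\theta)-h\dto\Nn(0,J_Q^{-1})$.
\end{proof}

\subsection{Inefficiency of Moment Estimators}

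Consider (K) or (U), and let $m=\E\phi_0$. A \emph{moment estimator} is an estimator of $[\kappa]$ of the form $\mathcal T(\av Y_b,\av Y_bY_b')$ with two properties. The map $\mathcal T$ is continuously differentiable near $(Km,K\Phi K'+\Omega)$, and
$$\mathcal T(K_1m_1,\,K_1\Phi_1K_1'+\Omega_1)=[\kappa_1]$$
for all $(\theta_1,m_1,\Phi_1)$ near $(\theta,m,\Phi)$ with $\Phi_1\ge m_1m_1'$.

The generalized Fr\'echet mean of \cite{W23} minimizes $\tr(\Pi_1\av Y_bY_b')$ over $[\kappa_1]$, where $\Pi_1$ is formed from $(\kappa_1,\Sigma)$. At the population moments this criterion equals $\tr(K'\Pi_1K\Phi)+2N-2$. It has the unique minimizer $[\kappa]$, with positive definite Hessian $\dot\kappa\mapsto2\tr(\dot K'\Pi\dot K\Phi)$. By compactness and the implicit function theorem, the minimizer is locally a smooth function of the moments and of $\Sigma$. So this is a moment estimator. The same holds for the eigenvector estimator of \cite{PJPH}, whose eigenvalue is simple, and by composition for their plug-in estimators.

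\begin{theorem}\label{thm:comp}
Let $Q_0$ be the i.i.d.\ Gaussian drift law, possibly degenerate, with the same $m$ and $\Phi$ as $Q$. Every moment estimator satisfies $\sqrt B\,\beta(\mathcal T)\dto\Nn(0,\mathfrak G)$ under $Q$, where
$$\mathfrak G\ \ge\ (J_{Q_0}^{-1})_{\kappa\kappa}\ \ge\ (J_Q^{-1})_{\kappa\kappa}$$
and the subscript denotes the block belonging to $\kappa^\perp$. If $Q\ne Q_0$, the second inequality is strict on $\kappa^\perp\setminus\{0\}$ in (K), and on $T_\perp\setminus\{0\}$ in (U).
\end{theorem}

In particular, the estimators of \cite{W23,PJPH} remain asymptotically normal for ergodic drift with two moments, but they are not efficient unless $Q=Q_0$.

\begin{proof}
Work under an alternative $h$ and condition on the drift. The centered empirical moments are averages of independent terms that are linear in $\epsilon_b$, $\phi^t_b\epsilon_b'$ and $\epsilon_b\epsilon_b'-\Omega^t$. Uniform integrability of the $|\phi^t_b|^2$ gives Lindeberg's condition, and the limiting covariance depends only on $(\theta,m,\Phi)$. At the conditional means of the moments, $\mathcal T$ eventually returns the true class. By the delta method, $\beta(\mathcal T)$ is regular, with a centered normal limit that is the same for $Q$ and $Q_0$. Theorem \ref{thm:conv} at $Q_0$ gives the first inequality.

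The matrix $D_{Q_0}$ is the error covariance of the best affine predictor of $\phi_0$ from $Z_0$. Hence $D_Q\le D_{Q_0}$, and \eqref{eq:J} gives the second inequality.

Suppose that $D_Q=D_{Q_0}$. Then $\E[\phi_b\mid Z]$ is that affine predictor, so $\E[\xi_b\mid Z]=C\Psi^{-1}(Z_b-m)$ with $\Psi=\Cov Z_0$. Let $\varphi(z)=\E\exp(i\sum_{n=1}^kz_n'Z_n)$. Gaussian integration by parts gives $\E[\xi_b\exp(i\sum_nz_n'Z_n)]=iCz_b\varphi(z)$ for $1\le b\le k$. Therefore $\nabla_{z_b}\varphi=(im-\Psi z_b)\varphi$, so the $Z_b$ are i.i.d.\ Gaussian. Dividing by the characteristic function of the $\xi_b$ shows that $Q=Q_0$.

If $Q\ne Q_0$, then $D_{Q_0}-D_Q$ is thus non-zero and positive semidefinite. For $0\ne\dot\kappa\in\kappa^\perp$ the matrix $\dot K'\Pi\dot K$ is positive definite. Hence $J_Q[h]>J_{Q_0}[h]$ for $h=(\dot\kappa,0)$, which settles (K). In (U), the matrices $\Omega$, $\dot\Omega$ and $\Pi$ preserve $\mathcal P_\kappa$ and $T_\perp$, and $F$ maps into $\mathcal P_\kappa$. So by \eqref{eq:J}, both $J_Q$ and $J_{Q_0}$ are block diagonal with $T_\perp$ as one block, and the strict inequality on this block passes to the inverses.
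\end{proof}

\begin{example}
In (K) let $\Sigma=\frac\tau2\Id$ and $\phi_b=\sqrt{c_\phi}\,e^{i(\alpha b+U)}$, with $\alpha/\pi$ irrational and $U$ uniform on $[0,2\pi)$. Then $\av e^{-i\alpha b}Z_b\to\phi_0$ a.s., so $D_Q=0$, whereas $\tr D_{Q_0}=c_\phi\tau/(c_\phi+\tau)$. By \eqref{eq:J},
$$J_Q^{-1}=\frac{\tau}{2c_\phi}\,\Id,\qquad J_{Q_0}^{-1}=\Big(1+\frac\tau{c_\phi}\Big)J_Q^{-1}.$$
Every moment estimator therefore has at least $1+\tau/c_\phi$ times the asymptotic covariance of $\hat\theta$. This factor tends to infinity as the signal-to-noise ratio per batch tends to zero.
\end{example}

\section{Outlook}

In the heteroscedastic model we have proved asymptotic normality in all directions, but optimality only on $T_\perp$. The scores of the two remaining directions are invariant under the reflection, so a different construction is needed there. The number $N$ of frequencies is fixed throughout, and Gaussian noise enters through Lemmas \ref{lem:flip} and \ref{lem:id} and the scores. Finally, the results are asymptotic. We give no rate for $\hat V\to J_Q^{-1}$, and the functions $f_j$ and the number $p$ were chosen to keep the proofs short. A choice suited to measured data would require a numerical study.

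\begin{thebibliography}{99}
\bibitem{Bar} J. Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808, 2019.
\bibitem{BR87} P. J. Bickel and Y. Ritov. Efficient estimation in the errors in variables model. \emph{Ann. Statist.} 15, 1987.
\bibitem{BR96} P. J. Bickel and Y. Ritov. Inference in hidden Markov models I: Local asymptotic normality in the stationary case. \emph{Bernoulli} 2, 1996.
\bibitem{CF} M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 2000.
\bibitem{Cha} G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 1987.
\bibitem{Han} L. P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1982.
\bibitem{LY} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 1988.
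\bibitem{Lin} B. G. Lindsay. Conditional score functions: some optimality results. \emph{Biometrika} 69, 1982.
\bibitem{New} W. K. Newey. Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica} 58, 1990.
\bibitem{PJPH} J. Park, S. Jung, Y. Pokern and S. F. Huckemann. Complex-valued one-factor model and its application to ENDOR spectroscopy. arXiv:2611.38937, 2026.
\bibitem{P21} Y. Pokern et al. Statistical analysis of ENDOR spectra. \emph{Proc. Natl. Acad. Sci. USA} 118, 2021.
\bibitem{Rei} O. Reiers\o l. Confluence analysis by means of lag moments and other methods of confluence analysis. \emph{Econometrica} 9, 1941.
\bibitem{Ross} N. Ross. Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 2011.
\bibitem{Str} H. Strasser. Asymptotic efficiency of estimates for models with incidental nuisance parameters. \emph{Ann. Statist.} 24, 1996.
\bibitem{vdV89} A. W. van der Vaart. On the asymptotic information bound. \emph{Ann. Statist.} 17, 1989.
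\bibitem{vdV96} A. W. van der Vaart. Efficient maximum likelihood estimation in semiparametric mixture models. \emph{Ann. Statist.} 24, 1996.
\bibitem{vdV98} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vH} R. van Handel. Observability and nonlinear filtering. \emph{Probab. Theory Related Fields} 145, 2009.
\bibitem{W23} H. Wiechers, M. Zobel, M. Bennati, I. Tkach, B. Eltzner, S. Huckemann and Y. Pokern. Drift models on complex projective space for electron-nuclear double resonance. arXiv:2307.12414, 2023.
\end{thebibliography}

\appendix
\section{Supplementary Information: Technical Lemmas}

\begin{lemma}\label{lem:init}
Under Assumption \ref{ass}, $\tilde\theta-\theta_B=O_P(B^{-1/2})$. In the setting of Theorem \ref{thm:main}(i), $\tilde\theta\to\theta$ a.s.
\end{lemma}
\begin{proof}
The entries of $Y_bY_b^*$ and $Y_bY_b^T$ have variance at most $cw_b$, and $\av w_b$ is bounded. Their averages therefore differ from their expectations by $O_P(B^{-1/2})$. For a single sequence, partial summation gives $\sum_bw_b/b^2<\infty$, so the differences tend to zero a.s.\ by Kolmogorov's criterion.

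At the true parameter, $\av\E Y_bY_b^*=(\av|\phi_b|^2)\kappa\kappa^*+(\av\tau_b)\Id$. Its spectral gap is bounded below, so the Davis--Kahan theorem gives both claims for $[\tilde\kappa]$.

In (U) we also have $\av\E Y_bY_b^T=(\av\phi_b^2)\kappa\kappa^T+(\Sigma_{11}-\Sigma_{22}+2i\Sigma_{12})\Id$. For $M=\Id-\kappa\kappa^*$ we have $\tr M=N-1$ and $\tr(MM^T)=N-2+|\kappa^T\kappa|^2\ge1$. So the smooth formula defining $\tilde\Sigma$ returns the true covariance at the true class and the expected moments. These stay bounded, and both claims follow for $\tilde\Sigma$.
\end{proof}

\begin{lemma}\label{lem:bounds}
Under Assumption \ref{ass}, $\av\E(|Y_b|^2+|s_b|^2)\le c$. With $c$ independent of $B$ and $j$, every component $g_{b,j}$ of $g_b$ satisfies
\begin{equation}\label{eq:bounds}
\av\E g_{b,j}(\theta_B)^4\le c,\qquad \av\E|\partial_\theta g_{b,j}(\theta_B)|^2\le c,\qquad |\partial_\theta^2g_{b,j}|\le c(1+|Y_b|^2),
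\end{equation}
the last bound holding on a fixed ball around $\theta$. Moreover $\hat G-G$, $\hat\Gamma-\Gamma$ and $\av g_b(\theta_B)$ are $\Ot(B^{-1/2})$, and
\begin{equation}\label{eq:taylor}
\av g_b(\tilde\theta)=\av g_b(\theta_B)-\Gamma(\tilde\theta-\theta_B)+\Ot(B^{-1}).
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $\Sigma_b\ge c\,\Id$ implies $\E|Y_b|^2\le cw_b$ and $\E|s_b|^2\le c(1+|\phi_b|^2)$.

An odd component is an average of terms $\pm f_j(x)$ with $x=Sy$, where $S$ is block diagonal with blocks $\Id$ or $\sigma_\theta$. Since $y=Sx$, the first two $\theta$-derivatives of $x$ are bounded by $c|x|$, whatever the number of blocks. By the scaling of $f_j$, the component and its first two derivatives are bounded by $c$.

The even components are polynomials of degree two in $Y_b$ with smooth coefficients, which gives the last bound in \eqref{eq:bounds}. In (U), at $\theta_B$, we have $|g_b^+|\le c(1+|R_b|^2)$ and $|\partial_\theta g_b^+|\le c(1+|R_b||Y_b|)$. In (H) we have $|g_b^+|\le c|\epsilon_b||Y_b|$ and $|\partial_\theta g_b^+|\le c|Y_b|^2$, so both expectations in \eqref{eq:bounds} are at most $cw_b^2$. This proves \eqref{eq:bounds}.

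At $\theta_B$, each $g_b$ is independent of all but at most $4p+1$ of the $g_n$, and likewise for the derivatives. So every entry of $\av g_b$, $\av g_bg_b'$ and $\av\partial_\theta g_b$ has variance at most $cp/B$. There are $O(p^2)$ entries, and thus these three averages are within $\Ot(B^{-1/2})$ of $0$, $G$ and $-\Gamma$.

Put $\delta=\tilde\theta-\theta_B=O_P(B^{-1/2})$. Taylor's formula and \eqref{eq:bounds} give \eqref{eq:taylor} and the claim on $\hat\Gamma$. They also give, with probability tending to one,
$$\av|g_b(\tilde\theta)-g_b(\theta_B)|^2\le2|\delta|^2\av|\partial_\theta g_b(\theta_B)|^2+cp|\delta|^4B\big(\av(1+|Y_b|^2)\big)^2=\Ot(B^{-1}).$$
The claim on $\hat G$ follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $Q$ be admissible. In (K), $J_Q^+=0$. In (U), $J_Q^+[h]=\E q_0[h]^2=\frac12\tr((\Pi\dot\Omega)^2)$. In (H), let $n$ be a unit vector with $T_\parallel=\CC n$ and put $\chi=n^*Y_0Y_0^*\kappa$. Then
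$$J_Q^+[h]=c_\phi^2\,(n^*\dot\kappa)'(\E\chi\chi')^{-1}(n^*\dot\kappa).$$
In all three models $J_Q$ is positive definite. Under Assumption \ref{ass}, along a subsequence with limit law $Q$, we have $J_B^+\to J_Q^+$, and $A^+$ stays bounded.
\end{lemma}
\begin{proof}
In (U), $q_0[h]$ is a linear combination of the components of $g_0^+$. The rest of $s_0[h]$ consists of an odd term and a term independent of $R_0$, so it is orthogonal to $g_0^+$. This gives the formula.

That formula vanishes only if the quadratic form $x'\dot\Omega x$ vanishes on $\kappa^\perp$. Write the form as $\alpha|x|^2+\Re(\gamma x^Tx)$ with $\alpha\in\RR$ and $\gamma\in\CC$. Multiplying $x$ by phases shows that $\alpha=0$ and $\gamma x^Tx=0$ on $\kappa^\perp$. A complex subspace on which $x^Tx$ vanishes has dimension at most $N/2<N-1$. Hence $\gamma=0$ and $\dot\Sigma=0$. So the covariance matrix of $g_0^+$ is non-singular. As $G^+$ and $\Gamma^+$ are continuous functions of $\theta_B$ alone and $\lambda\to0$, the last assertion follows in (U).

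In (H), $g_0^+=\chi\,n\kappa^*$ is an isometric image of $\chi\in\RR^2$. Given the drift, $(n^*Y_0,\kappa^*Y_0)$ has a density on $\CC^2$, so $\E\chi\chi'$ is non-singular. Differentiating the mean of $\chi$ with respect to the true parameter gives $\E[\chi s_0[h]\mid\eta_0]=|\phi_0|^2n^*\dot\kappa$, which yields the formula.

The same isometry at $\theta_B$, together with Lemma \ref{lem:orth}, reduces $G^+$ and $\Gamma^+$ to the averages of $\E[\chi\chi'\mid\eta_b]$ and $\E[\chi s_b'\mid\eta_b]$. These are continuous functions of $(\theta_B,\eta_b)$ bounded by $cw_b$. By uniform integrability their averages converge to the expectations under $Q$, and the last assertion follows in (H).

Finally suppose that $J_Q[h]=0$. By the above, $\dot\Sigma=0$, and in (H) also $\dot\kappa\in T_\perp$. Moreover $s_0^-[h]$ is orthogonal to all square integrable functions of $Y$. In (K) and (U), \eqref{eq:split} and \eqref{eq:score} give
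$$0=\E\big[s_0^-[h]\,R_0Z_0'\big]=\Pi\dot K\Phi .$$
As $\Phi\ne0$, some non-zero multiple of $\dot\kappa$ lies in $\CC\kappa$, so $\dot\kappa=0$. In (H), $(\Id-P_\kappa)Y_0$ and $P_\kappa Y_0$ are independent given the drift, and
$$0=\E\big[s_0^-[h]\,(\Id-P_\kappa)Y_0Y_0^*\kappa\big]=c_\phi\dot\kappa .$$
So $h=0$ in all three models.
\end{proof}

\end{document}
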